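# The worst-case limits of data preprocessing for discrimination-aware classification

Claude

*Autonomous unpublished manuscript*

**Abstract** Preprocessing methods edit the training data and deploy the classifier that an unmodified learner returns. We determine what they can guarantee in the worst case over learners that maximize weighted training accuracy within a class of classifiers, with all quantities measured on the given dataset. Suppose that the class contains a discrimination-free classifier whose error rates on the two communities sum to at most $\nu\le1$. One training run with four explicit weights then gives absolute discrimination at most $\nu$. Guaranteeing any smaller constant, by any combination of relabeling, reweighing, resampling and synthetic data, takes exponentially many runs of a black-box learner. It is NP-hard even when the learner runs in polynomial time and its program is known. This threshold is one case of a dichotomy that covers every closed requirement on the confusion matrices of a fixed number of groups. The hard learners are constructed for the purpose. For the standard class of monotone classifiers we obtain a second threshold, sharp as $\nu\to0$, under the Small Set Expansion Hypothesis.

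**Keywords** Classification · Preprocessing · Discrimination-aware data mining · Computational complexity

## 1 Introduction

Preprocessing is attractive because it changes neither the learning software nor the model that the software produces. Kamiran and Calders [10] relabel, reweigh or resample a discriminatory dataset and then train an ordinary learner on it. They also derive the best trade-off between accuracy and discrimination that any classifier can have. How close preprocessing comes to this trade-off is studied there by experiment.

Later theory has answered the question in two situations. Suitable resampling is optimal if the learner returns the Bayes classifier [22]. A learner with a restricted class can be used too, provided that a random mixture of its outputs is deployed [1]. Neither result covers the original situation, in which the learner has its own class and one of its outputs is used as it is.

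Nothing can be done if that class has no good discrimination-free member. We therefore assume that it has one, say $h^*$, whose error rates on the two communities sum to at most $\nu$. A perfect preprocessing then exists, namely relabeling the data by $h^*$. The question is whether anything as good can be found. For learners that maximize weighted training accuracy exactly, we prove the following.

1. **Optimal reweighing.** Four explicit weights give absolute discrimination at most $\nu$, and summed error at most $2\nu$, in one run (Theorem 1).
2. **Preprocessing amounts to guessing.** Suppose that the records have distinct attribute vectors. In the worst case, reaching discrimination $\delta$ takes as many runs as it takes guesses to come within distance $\delta$ of $h^*$ without the learner. This holds up to a factor of the dataset size and one record in the distance (Theorem 2).
3. **A dichotomy.** Take any closed requirement on the confusion matrices of a fixed number of groups. Either it can be guaranteed by giving one label and one weight to each combination of group and class, or it needs exponentially many black-box runs and is NP-hard. A convex hull decides which (Theorem 3). In particular, for $\nu\le1$ the bound $\nu$ is the exact threshold (Theorem 4).
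4. **A standard learner.** Consider monotone classifiers on large datasets with distinct records and equal communities, and let $\nu=2^{-k}$ and $0<\theta<1$. At discrimination $\theta\nu$, accuracy $(1+\theta)/2-O(\nu)$ can be guaranteed in polynomial time. Under the Small Set Expansion Hypothesis, any constant above $(1+\theta)/2$ is NP-hard, although accuracy $1-\nu/2$ is possible with no discrimination at all (Theorems 5 and 6).

Section 2 describes settings in which the problem arises, and Sect. 3 states it formally. The four results are proved in Sects. 4–6, and earlier work is discussed in Sect. 7.

## 2 Motivation

Since mixtures of classifiers solve the problem, we first describe three situations in which they are not available.

**Scenario 1: approved software.** *A lender may only deploy models produced by a validated training procedure. Its analysts control the input of that procedure and may rerun it, but may not alter its output.* They need to know whether more runs, or more elaborate edits, buy a better guarantee.

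**Scenario 2: published data.** *An agency releases a cleaned dataset without knowing which learners will be trained on it.* The guarantee must now hold for all learners at once. We will see that, in the worst case, an agency that knows $\nu$ can promise as little discrimination as the analysts of Scenario 1.

**Scenario 3: decisions on merit.** *An admission rule must never accept one applicant and reject another who is at least as good on every criterion.* Choosing between two such rules separately for each applicant breaks this requirement. A single monotone classifier is needed.

## 3 Problem statement: preprocessing for a given learner

### 3.1 Discrimination and error

A dataset $D$ has $N$ records. Each has an attribute vector in a set $\mathcal X$, a sensitive value in $\{b,w\}$, and a label in $\{0,1\}$, where 1 is the desirable class. The two communities $D_b$ and $D_w$ have sizes $d_b,d_w>0$, and we put $\mu=1/\min(d_b,d_w)$. Following [10], DP and DN are the positive and negative records of $D_b$, and FP and FN those of $D_w$.

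A classifier is a map $h:\mathcal X\to\{0,1\}$, which we identify with the set of points it accepts.

**Definition 1** The *discrimination* $disc(h)$ is the fraction of $D_w$ that $h$ accepts minus the fraction of $D_b$ that it accepts. The *summed error* $err(h)$ is its error rate on $D_b$ plus its error rate on $D_w$. The *distance* $dist(h,h')$ is the sum of the rates at which $h$ and $h'$ disagree on the two communities. The discrimination of the labels themselves is denoted $\Delta$.

For communities of equal size, the accuracy of $h$ is $1-err(h)/2$.

### 3.2 Learners and preprocessing methods

A *training set* is any finite list of points of $\mathcal X$ with labels and nonnegative rational weights. It need not resemble $D$. Let $W(x)$ be the total weight with which $x$ is labeled 1, minus the total weight with which it is labeled 0. The weight that $h$ classifies correctly equals a constant plus
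$$\langle W,h\rangle=\sum_x W(x)h(x).$$

**Definition 2** An *exact learner* for a class $\mathcal H$ returns, for every training set, a member of $\mathcal H$ that maximizes $\langle W,h\rangle$.

**Definition 3** A *preprocessing method* receives $D$, submits training sets to the learner, and selects one of the classifiers returned. Each submission is a *run*. The method may be adaptive and randomized. A *black-box* method sees only the learner's outputs and has unlimited computing time. A *white-box* method also receives the learner's program, and must work in polynomial time.

This definition includes Massaging, Reweighing and Sampling [10], with any ranker, as well as synthetic data. Three assumptions apply throughout.

**A1** The deployed classifier is a single output of the learner, applied to unmodified attribute vectors.

**A2** The learner is exact. For the lower bounds this is a strength, since poor optimization cannot be blamed.

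**A3** Discrimination and error are measured on $D$, which stands for the population, as in Sect. 4 of [10].

## 4 Theoretical analysis of the remaining discrimination

### 4.1 Optimal reweighing

Every classifier satisfies $|disc(h)-\Delta|\le err(h)$. A discrimination-free classifier therefore has summed error at least $|\Delta|$.

---

**Algorithm 1:** *Optimal Reweighing*

**Input:** Dataset $D$, learner, bound $\nu>|\Delta|$
**Output:** A classifier returned by the learner

1. Give each record of DN the weight $(\nu-\Delta)/d_b$, and each record of FP the weight $(\nu-\Delta)/d_w$.
2. Give each record of DP the weight $(\nu+\Delta)/d_b$, and each record of FN the weight $(\nu+\Delta)/d_w$.
3. Run the learner with these weights and the original labels, and return its output.

---

**Theorem 1** *Let $\nu>|\Delta|$, and let the class of an exact learner contain $h^*$ with $disc(h^*)=0$ and $err(h^*)\le\nu$. Then the output $h$ of Algorithm 1 satisfies*
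$$|disc(h)|\le\nu,\qquad err(h)\le\nu+|\Delta|.$$

*Proof* For any classifier, count each error in $D_b$ as $1/d_b$ and each error in $D_w$ as $1/d_w$. Let $u$ be the total over DN and FP, and $v$ the total over DP and FN. Then $err=u+v$ and $disc=\Delta-u+v$. The weighted error in Algorithm 1 is
$$(\nu-\Delta)u+(\nu+\Delta)v=\nu\cdot err+\Delta\cdot disc-\Delta^2 .$$
For $h^*$ this is at most $(\nu-\Delta)(\nu+\Delta)$, so the same bound holds for $h$. Both coefficients on the left are positive. Hence $h$ has $u\le\nu+\Delta$, $v\le\nu-\Delta$ and $u+v\le\nu+|\Delta|$. The first two inequalities give $-\nu\le disc(h)\le\nu$. □

Discrimination and error are multiples of $1/(d_bd_w)$. The bounds are therefore also attained for $\nu=|\Delta|$, by running the algorithm with a slightly larger value. If $\nu$ is unknown, one can try the multiples of $1/(d_bd_w)$ from $|\Delta|$ upward and stop at the first whose output satisfies both bounds.

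*Example 1* Take equal communities with positive rates 40% and 60%, so that $\Delta=20\%$. Let $h^*$ have accuracy 85%, so that $\nu=30\%$, $u=25\%$ and $v=5\%$. Without preprocessing, a competitor with $u=0$ beats $h^*$ whenever it has $v<30\%$, and its discrimination can approach 50%. The Reweighing method of [10] weighs $v$ against $u$ in the ratio $3:2$, which lowers this figure to about 41.7%. Algorithm 1 uses the ratio $5:1$ and guarantees 30%.

### 4.2 Preprocessing amounts to guessing

Theorem 1 can also be applied after relabeling. If a ranker supplies labels within distance $\delta$ of $h^*$, it guarantees discrimination at most $\delta$. We now prove a converse, starting from a standard majorization inequality.

**Lemma 1** *Let the points of a finite set $X$ have masses $m(x)>0$ and weights $W(x)$. Order them by decreasing $W(x)/m(x)$, breaking ties in a fixed way, and call the initial segments prefixes. For $f:X\to[0,1]$ write $m(f;T)=\sum_{x\in T}m(x)f(x)$. If $m(f;X)=m(g;X)$ and $\langle W,f\rangle>\langle W,g\rangle$, then $m(f;T)>m(g;T)$ for some prefix $T$.*

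*Proof* Let $\rho_1\ge\dots\ge\rho_n$ be the ratios, and $T_k$ the prefix of length $k$. Summation by parts gives
$$\langle W,f\rangle=\sum_{k<n}(\rho_k-\rho_{k+1})\,m(f;T_k)+\rho_n\,m(f;X).$$
Subtract the same identity for $g$. The last terms cancel, and the other coefficients are nonnegative. □

In the next theorem, the set $\mathcal Q$ expresses whatever is known about $h^*$ in advance.

**Theorem 2** *Let the records have distinct attribute vectors, and identify $\mathcal X$ with $D$. Let $\mathcal Q$ be any set of discrimination-free classifiers, and let $0\le\delta<1$.*

*(a) Suppose that every member of $\mathcal Q$ is within distance $\delta$ of one of $R$ given classifiers. Then $R$ runs, fixed in advance, obtain $|disc|\le\delta$ from every exact learner whose class meets $\mathcal Q$.*

*(b) For each $h^*\in\mathcal Q$ there is an exact learner $L_{h^*}$ whose class contains $h^*$, such that the following holds. Fix any black-box method with at most $R$ runs, and fix its random choices. There is a list of at most $RN$ classifiers, not depending on $h^*$, such that the method obtains $|disc|\le\delta$ from $L_{h^*}$ only if some listed classifier is at distance less than $\delta+\mu$ from $h^*$.*

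*Proof* (a) For each given classifier $g$ with $|disc(g)|\le\delta$, relabel $D$ by $g$ and apply Theorem 1, or the remark after it, with $\nu=\delta$. The other given classifiers are not within distance $\delta$ of any member of $\mathcal Q$.

(b) Let $\mathcal H_0$ consist of all classifiers with $|disc|>\delta$, and fix a deterministic exact learner $L_0$ for it. The learner $L_{h^*}$ returns $h^*$ if $h^*$ is strictly better than the answer of $L_0$, and returns that answer otherwise. It is exact for $\mathcal H_0\cup\{h^*\}$.

Give each record of $D_s$ the mass $1/d_s$, so that the total mass is 2. Represent $h$ by the set $Z(h)$ of accepted records of $D_w$ and rejected records of $D_b$. Then
$$disc(h)=m(Z(h))-1,\qquad dist(h,h')=m(Z(h)\triangle Z(h')).$$
After changing the sign of $W$ on $D_b$, the learner maximizes the total weight of $Z(h)$.

Suppose that $L_{h^*}$ returns $h^*$ on some training set, and put $Z=Z(h^*)$, so that $m(Z)=1$. Order the records as in Lemma 1. Let $T_-$ be the longest prefix of mass below $1-\delta$, and $T_+$ the shortest prefix of mass above $1+\delta$. Both represent members of $\mathcal H_0$. Their masses $A$ and $B$ satisfy
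$$1-A\le\delta+\mu,\qquad B-1\le\delta+\mu .$$

Choose $\lambda\in(0,1)$ with $\lambda A+(1-\lambda)B=1$, and put $g=\lambda 1_{T_-}+(1-\lambda)1_{T_+}$. Since $Z$ strictly beats both prefixes, Lemma 1 gives a prefix $T$ with $m(Z\cap T)>m(g;T)$.

This is impossible for $T\subseteq T_-$, where $m(g;T)=m(T)$. It is also impossible for $T\supseteq T_+$, where $m(g;T)=1$. Hence $k=m(T)$ lies strictly between $A$ and $B$, and
$$m(Z\triangle T)=1+k-2m(Z\cap T)<1+k-2\lambda A-2(1-\lambda)k .$$
The right side is affine in $k$. It equals $1-A$ at $k=A$ and $B-1$ at $k=B$, so it is at most $\delta+\mu$.

Now run the method against $L_0$, for at most $R$ runs. List the classifiers represented by the nonempty prefixes of all training sets submitted. If none is at distance less than $\delta+\mu$ from $h^*$, then by induction over the runs $L_{h^*}$ gives the same answers as $L_0$. All of these answers have $|disc|>\delta$. □

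### 4.3 The number of runs

Consider the most favorable case of [10]. Let $d_b\le d_w$ and $n=|\mathrm{DN}|$, and suppose that $\Delta d_b=\alpha n$ is a positive integer. Let $\mathcal Q$ consist of the classifiers that err on exactly $\alpha n$ records of DN and nowhere else. One error changes the discrimination by at most $1/d_b$, so these are most accurate among all discrimination-free classifiers. Write $H_2$ for the binary entropy.

**Corollary 1** *Fix $0\le\beta<\alpha\le1/2$. Let $\beta n$ be an integer, let $N=O(n)$, and let the attribute vectors be distinct. The least number of black-box runs that obtains $|disc|\le(\beta/\alpha)\Delta$, with probability at least $1/2$, from every exact learner whose class meets $\mathcal Q$ is*
$$2^{(H_2(\alpha)-H_2(\beta))\,n+o(n)}.$$

*Proof* Here $\delta=\beta n/d_b$ and $\mu=1/d_b$. By the type covering lemma [5], the binary words of length $n$ and weight $\alpha n$ can be covered by $2^{(H_2(\alpha)-H_2(\beta))n+o(n)}$ Hamming balls of radius $\beta n$. Theorem 2(a) gives the upper bound.

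A classifier at distance less than $\delta+\mu$ from $h^*$ differs from it on at most $\beta n$ records of DN. One classifier is therefore this close to at most $2^{H_2(\beta)n}$ members of $\mathcal Q$. Taking $h^*$ uniformly from $\mathcal Q$ in Theorem 2(b) gives $RN\,2^{H_2(\beta)n}\ge\frac12\binom n{\alpha n}$. □

### 4.4 Conclusion

In the worst case the learner returns $h^*$ only when the training set already describes it. Removing even a fixed small share of the discrimination can then take exponentially many runs. These bounds leave open whether reading the learner's program helps, and whether other notions of discrimination behave differently. The next section settles both questions.

## 5 A dichotomy for preprocessing techniques

### 5.1 Statement

Partition the records into a fixed number $K$ of *cells*, with fixed positive rational proportions. The cells may be DP, DN, FP and FN. They may also distinguish further communities, or the score ranges of a ranker.

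**Definition 4** The *profile* $t(h)\in[0,1]^K$ lists the fraction of each cell that $h$ accepts. A *promise* is a set $\mathcal P$ of rational profiles, and a learner *keeps* it if its class has a member with profile in $\mathcal P$. A *goal* is a closed set $\mathcal G\subseteq[0,1]^K$. A training set is *cell-wise* if it gives all records of a cell the same label and weight.

The confusion matrices of the groups are functions of the profile. Goals can thus express bounds on accuracy, discrimination, differences in error rates and the overall acceptance rate, in any combination.

**Theorem 3** *Let $\mathcal B$ be the convex hull of $[0,1]^K\setminus\mathcal G$.*

*(a) Suppose that $\mathcal P\cap\mathcal B=\emptyset$. For every dataset there is a list of at most $\min(|\mathcal P|,(N+1)^K)$ cell-wise training sets, with labels and weights depending only on the cell sizes, such that every exact learner that keeps $\mathcal P$ reaches $\mathcal G$ on one of them. The list can be computed in polynomial time if membership in $\mathcal P$ and $\mathcal G$ can be decided in polynomial time.*

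*(b) Suppose that $\mathcal P\cap\mathcal B\ne\emptyset$.*

*(i) There are $c>0$ and arbitrarily large datasets on which every black-box method with $R$ runs reaches $\mathcal G$ with probability at most $Re^{-cN}$, for some exact learner that keeps $\mathcal P$.*

*(ii) There is a family of datasets and polynomial-time exact learners for which no deterministic white-box method reaches $\mathcal G$ whenever $\mathcal P$ is kept, unless $\mathrm P=\mathrm{NP}$. No randomized one does so with probability $1/2$, unless $\mathrm{RP}=\mathrm{NP}$.*

*Proof of (a)* Let cell $j$ have $N_j$ records. All profiles lie in the grid $\Gamma=\prod_j\{0,1/N_j,\dots,1\}$. Each $e\in\mathcal P\cap\Gamma$ lies outside the convex hull of the finite set $\Gamma\setminus\mathcal G$. Linear programming therefore gives a rational vector $c$ with $c\cdot t<c\cdot e$ for all $t\in\Gamma\setminus\mathcal G$.

Give each record of cell $j$ the weight $|c_j|/N_j$, with label 1 if $c_j>0$ and label 0 otherwise. Then $\langle W,h\rangle=c\cdot t(h)$. If the class has a member with profile $e$, the output satisfies $c\cdot t(h)\ge c\cdot e$, so $t(h)\in\mathcal G$. □

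### 5.2 Decoys

For part (b), fix $e\in\mathcal P\cap\mathcal B$ and write
$$e=\sum_{i=1}^I\lambda_i\omega_i,\qquad \lambda_i>0,\quad\sum_i\lambda_i=1,\quad\omega_i\notin\mathcal G .$$
Call coordinate $j$ *free* if $0<e_j<1$. In the other coordinates, $\omega_{ij}=e_j$ for all $i$.

The complement of $\mathcal G$ is relatively open, so we may make two small adjustments. First, move every $\omega_i$ toward $e$ by the same small fraction. All free coordinates then lie in $(0,1)$. Second, replace the $\lambda_i$ and the free coordinates of $\omega_1,\dots,\omega_{I-1}$ by nearby rationals, keeping $\sum_i\lambda_i=1$, and solve the displayed equation for $\omega_I$.

We may thus assume that all coordinates of $e$ and of the $\omega_i$ are multiples of $1/Q$ for an integer $Q\ge2$. We may also assume that the free coordinates of the $\omega_i$ lie in $[\gamma,1-\gamma]$ for a rational $\gamma>0$.

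Let $n$ be a multiple of $Q$, and let $\mathcal X$ consist of $K$ blocks of $n$ points. Cell $j$ contains every point of block $j$ equally often, with constant multiplicities that produce the prescribed proportions. Thus $N=\Theta(n)$. The *decoys* are all classifiers whose profile is one of the $\omega_i$. No decoy reaches the goal.

Given a training set, let $T_{j,k}$ be the $k$ points of block $j$ with the largest $W$, with ties broken in a fixed way. Let $g_i$ accept the top $n\omega_{ij}$ points of each block $j$. A best decoy is found among $g_1,\dots,g_I$, so it can be computed by sorting.

**Lemma 2** *If $h$ has profile $e$ and is strictly better than every decoy, then for some free $j$ and some $k$,*
$$|h\cap T_{j,k}|>e_jk+\gamma^2n.\tag{1}$$

*Proof* Put $g=\sum_i\lambda_ig_i$. Then $\langle W,h\rangle>\langle W,g\rangle$, so the same inequality holds within some block $j$. This block is free, because $h=g$ on the others. Both functions sum to $ne_j$ on it. Lemma 1, with unit masses, gives a $k$ such that
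$$|h\cap T_{j,k}|>\sum_i\lambda_i\min(k,n\omega_{ij}).$$
The right side equals $k$ if $k\le\gamma n$, and equals $ne_j$ if $k\ge(1-\gamma)n$. The left side cannot exceed either value, so $\gamma n<k<(1-\gamma)n$. In this range,
$$\min(k,n\omega_{ij})-\omega_{ij}k=\min\{(1-\omega_{ij})k,\ \omega_{ij}(n-k)\}\ge\gamma^2n .$$
Averaging with the weights $\lambda_i$ gives (1). □

### 5.3 Black-box methods

*Proof of Theorem 3(b)(i)* Choose $h^*$ uniformly among the classifiers with profile $e$. The learner returns the first best $g_i$, unless $h^*$ is strictly better, in which case it returns $h^*$. It is exact and keeps $\mathcal P$.

For a fixed set $T_{j,k}$, Hoeffding's inequality for sampling without replacement [8] bounds the probability that $h^*$ satisfies (1) by $\exp(-2\gamma^4n)$. A fixed training set therefore makes the learner return $h^*$ with probability at most $Kn\exp(-2\gamma^4n)$.

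Fix the random choices of the method. Until $h^*$ is first returned, the method submits the same training sets as it would to the learner that has only decoys. These do not depend on $h^*$. The goal is thus reached with probability at most $RKn\exp(-2\gamma^4n)$. By averaging, this bound holds for some fixed $h^*$. □

### 5.4 White-box methods

A method that reads the program could look up $h^*$ in the learner just described. We now build a learner that optimizes exactly over a class containing $h^*$ without knowing $h^*$. By Lemma 2, any training set on which $h^*$ wins is correlated with it, so the learner can decode $h^*$ from its input.

We use the following theorem of Guruswami and Sudan [7]. Given $P$ distinct pairs in $\mathbb F_q^2$, whose first coordinates may repeat, one can list all polynomials of degree at most $p$ that pass through more than $\sqrt{pP}$ of the pairs, in time polynomial in $p$, $P$ and $q$.

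*Proof of Theorem 3(b)(ii)* Let $\varphi$ be a Boolean formula with $p$ variables. Let $q=2^\kappa$ be the least power of two above $16p/\gamma^8$, and identify $\mathbb F_q$ with $\{0,1\}^\kappa$. The points of each block are the triples
$$(a,\sigma,\tau)\in\mathbb F_q\times\mathbb Z_Q^{\kappa}\times\mathbb Z_Q .$$
Their number $n=qQ^{\kappa+1}$ is polynomial in $p$, since $Q$ and $\gamma$ are constants.

For $y\in\{0,1\}^\kappa$, let $\chi_{j,y}(\sigma,\tau)$ be 1 if $(\sigma\cdot y+\tau)\bmod Q$ is less than $e_jQ$, and 0 otherwise. For uniform $(\sigma,\tau)$ its mean is $e_j$. If $y\ne y'$, then $y-y'$ has a coordinate $\pm1$, so $\sigma\cdot(y-y')$ is uniform on $\mathbb Z_Q$. Moreover, $\sigma\cdot y+\tau$ is uniform and independent of $\sigma$. Hence $\sigma\cdot y+\tau$ and $\sigma\cdot y'+\tau$ are independent. For each $j$, the functions $\chi_{j,y}-e_j$ are therefore orthogonal, with norm at most 1.

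For $z\in\{0,1\}^p$, let $f_z$ be the polynomial over $\mathbb F_q$ of degree less than $p$ with coefficients $z$. On block $j$ define
$$h_z(a,\sigma,\tau)=\chi_{j,f_z(a)}(\sigma,\tau).$$
Each $h_z$ has profile $e$. Let $\mathcal H_\varphi$ consist of the decoys and of all $h_z$ for which $z$ satisfies $\varphi$.

We claim that $\mathcal H_\varphi$ has a polynomial-time exact learner. For each free $j$ and each $k$, compute
$$\rho(a,y)=\mathbb E_{\sigma,\tau}\big[1_{T_{j,k}}(a,\sigma,\tau)\,(\chi_{j,y}(\sigma,\tau)-e_j)\big],$$
and collect the pairs $(a,y)$ with $\rho(a,y)>\gamma^2/2$. Bessel's inequality gives $\sum_y\rho(a,y)^2\le1$ for each $a$. The number of collected pairs is thus $P\le4q/\gamma^4$.

Suppose that $h_z$ satisfies (1) for this $j$ and $k$. Dividing by $n$ gives $\mathbb E_a\,\rho(a,f_z(a))>\gamma^2$. Since $\rho\le1$, the polynomial $f_z$ passes through more than $\gamma^2q/2$ of the collected pairs. Our choice of $q$ gives $\gamma^2q/2>\sqrt{pP}$, so the decoding algorithm lists $f_z$.

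The learner decodes for all $j$ and $k$, and keeps the listed polynomials of the form $f_z$ with $z$ satisfying $\varphi$. It returns the best classifier among the corresponding $h_z$ and $g_1,\dots,g_I$. By Lemma 2, every $h_z\in\mathcal H_\varphi$ that beats all decoys is among these candidates. This proves the claim.

Finally, run a white-box method on this dataset and learner, stopping it at its time bound. If $\varphi$ is unsatisfiable, every output of the learner has one of the profiles $\omega_i$. If $\varphi$ is satisfiable, the promise is kept, and a successful method obtains a profile in $\mathcal G$, which is none of the $\omega_i$. This decides satisfiability, with one-sided error if the method is randomized. □

### 5.5 Consequences

**Theorem 4** *Fix positive rational proportions for DP, DN, FP and FN, and a rational $\nu$ with $|\Delta|\le\nu\le1$. Consider the exact learners whose class contains a discrimination-free classifier with summed error at most $\nu$. One run guarantees $|disc|\le\nu$. For every fixed $\delta$ with $0\le\delta<\nu$, guaranteeing $|disc|\le\delta$ takes exponentially many black-box runs and is NP-hard for white-box methods, in the sense of Theorem 3(b).*

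*Proof* The first claim is Theorem 1 with the remark after it. For the second, use $u$ and $v$ from the proof of that theorem. Misclassifying all of DN and FP gives $u=1+\Delta$, and misclassifying all of DP and FN gives $v=1-\Delta$.

Let the profile $\omega_1$ misclassify a fraction $(\nu+\Delta)/(1+\Delta)$ of both DN and FP, and nothing else. Let $\omega_2$ misclassify a fraction $(\nu-\Delta)/(1-\Delta)$ of both DP and FN, and nothing else. Their discriminations are $-\nu$ and $\nu$, so both lie outside the goal. Their midpoint has discrimination 0 and summed error $\nu$. Theorem 3(b) applies. □

The lower bound makes no demand on accuracy. One may also add the two constant classifiers to the decoys. The same proofs then show that it is hard to obtain a *non-constant* classifier with $|disc|\le\delta$.

*Example 2* Take $G$ communities and a rational $\varepsilon$ with $0<G\varepsilon\le1$. Promise a classifier with error rate at most $\varepsilon$ on each community. Giving all communities the same total weight guarantees error at most $G\varepsilon$ on each. Now let $\omega_i$ misclassify a fraction $G\varepsilon$ of community $i$, and nothing else. The average of the $\omega_i$ satisfies the promise, so by Theorem 3 no smaller constant than $G\varepsilon$ can be guaranteed efficiently.

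## 6 A standard learner: monotone classification

A classifier on numerical attributes is *monotone* if raising attribute values never turns an acceptance into a rejection. This class has a polynomial-time exact learner, because the best monotone labeling of a training set is a maximum-weight closure [17].

Monotone classifiers can be changed one record at a time, which allows a method to go below the threshold $\nu$ by giving up accuracy. We determine how much must be given up.

### 6.1 A relabeling method

**Theorem 5** *Let the attribute vectors be distinct, and suppose that some discrimination-free monotone classifier has summed error at most $\nu$. For every rational $\theta\in[0,1]$ one can compute, in polynomial time, a relabeling on which every exact learner for monotone classifiers returns a classifier with*
$$|disc|\le\max(\theta\nu,\mu),\qquad err\le1-\theta+3\nu .$$

*Proof* It suffices to find a monotone labeling of $D$ with these bounds, since an exact learner reproduces it.

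Extend $disc$ and $err$ affinely to the polytope of monotone functions $D\to[0,1]$. Its vertices are the monotone labelings. The two ends of any edge are nested, because two labelings have the same midpoint as their union and intersection.

Minimize $err$ over this polytope subject to $disc=0$. The optimal value is some $\nu_0\le\nu$, and an optimal vertex of this linear program lies on an edge of the polytope. It thus has the form $(1-\alpha)h+\alpha h'$, with $h$ and $h'$ nested and $0\le\alpha\le1/2$. Both labelings can be read from its level sets; if it is integral, take $h'=h$.

Let $\ell\ge r$ be the fractions of the two communities on which $h$ and $h'$ differ. Then
$$|disc(h)|=\alpha(\ell-r),\qquad \nu_0\ge\alpha\,(err(h)+err(h'))\ge\alpha(\ell+r),\qquad err(h)\le2\nu_0 .$$
In particular $|disc(h)|\le\nu_0$. If $|disc(h)|\le\theta\nu_0$, return $h$.

Otherwise $\ell-r>\theta(\ell+r)$, that is, $r<\ell(1-\theta)/(1+\theta)$. It now suffices to find a monotone $g$ with $|disc(g)|\le\mu$ and $dist(g,h)\le1-\theta+|disc(h)|$.

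*Case $\ell\le(1+\theta)/2$.* Here $2r<1-\theta$. Move from $h$ to $h'$ one record at a time, keeping the labeling monotone. The two ends have discriminations of opposite signs. Let $g$ be the last labeling before the sign first reverses, so that $|disc(g)|\le\mu$. The changes that moved the discrimination away from zero total at most $r$. The other changes therefore total at most $r+|disc(h)|$.

*Case $\ell>(1+\theta)/2$.* Suppose that $h\subseteq h'$. Then $h$ accepts at most a fraction $1-\ell$ of one community, and at most $1-\ell+|disc(h)|$ of the other. Since $2(1-\ell)<1-\theta$, the labeling that rejects everyone will do. If $h'\subseteq h$, the same argument applies to the labeling that accepts everyone. □

### 6.2 A matching lower bound

We use the following result of Manurangsi [14]. Assume the Small Set Expansion Hypothesis [18], and fix $\xi>0$. Given a bipartite graph with $n$ vertices on each side, it is NP-hard to distinguish the following cases.

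- **Yes:** the graph contains a complete bipartite subgraph with at least $(1/2-\xi)n$ vertices on each side.
- **No:** it contains none with at least $\xi n$ vertices on each side.

**Theorem 6** *Assume the Small Set Expansion Hypothesis. Fix $\nu=2^{-k}$ for an integer $k\ge1$, a rational $\theta\in(0,1)$, and constants $0\le\delta<\theta\nu$ and $E<1-\theta$. Given a dataset on which some discrimination-free monotone classifier has summed error at most $\nu$, it is NP-hard to find a monotone classifier with $disc\le\delta$ and $err\le E$. This holds even for equal communities, distinct binary attribute vectors, and labels that are themselves monotone.*

*Proof* Put $\ell=(1+\theta)/2$ and $r=(1-\theta)/2$, and fix a rational $\Delta$ with $\delta<\Delta<\theta\nu$. For $\xi>0$ write $a=(1/2-\xi)^k$, $c=(1/2+\xi)^k$ and $\gamma=k\xi$. Choose $\xi$ so small that
$$\Delta+cr\le a\ell,\qquad \Delta+2cr\le\nu,\qquad \Delta-\gamma>\delta,\qquad 2r(1-\gamma)>E. \tag{2}$$
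This is possible because all four inequalities hold strictly at $\xi=0$.

Let the given graph have sides $U$ and $V$. For $u\in U^k$ and $v\in V^k$, write $u\prec v$ if none of the $k$ pairs $(u_i,v_i)$ is an edge.

*The dataset.* Each community has $d$ records, where $d$ is a constant multiple of $n^k$ that makes all the following counts integers.

- DP has $rd$ records, and FP has $(r+\Delta)d$ records.
- DN has $\ell d$ records, consisting of equally many copies of each $u\in U^k$.
- FN has $rd$ records consisting of equally many copies of each $v\in V^k$, and $(\theta-\Delta)d$ further records.

Place every negative record below every positive record, and every record of DP below every record of FP. Place the copies of $u$ below the copies of $v$ whenever $u\prec v$. This is a partial order, and the labels are monotone in it.

Give each record $x$ one binary attribute for every record $z$, equal to 1 if $z\le x$. The attribute vectors are distinct, and their coordinatewise order is the order just defined.

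*The Yes case.* Let $A\subseteq U$ and $B\subseteq V$ span the complete subgraph. If $u\in A^k$ and $u\prec v$, then $v\in(V\setminus B)^k$. This set has some density $c'\le c$.

Accept all positive records, all copies of tuples in $(V\setminus B)^k$, and exactly $(\Delta+c'r)d$ copies of tuples in $A^k$. There are enough of the last kind by (2). This classifier is monotone and accepts a fraction $r+\Delta+c'r$ of each community. Its summed error is $\Delta+2c'r\le\nu$, so the dataset satisfies the hypothesis of the theorem.

*The No case.* We first show, by induction on $k$, that any subsets of $U^k$ and $V^k$ of density at least $k\xi$ contain a pair $u\prec v$. For $k=1$ this is the assumption. For $k>1$, call a first coordinate heavy if its fiber has density at least $(k-1)\xi$. In each of the two sets, the heavy coordinates have density at least $\xi$. Some pair of heavy coordinates is thus a non-edge, and the induction hypothesis applies to their fibers.

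Now let $h$ be monotone with $disc(h)\le\delta$. We show that $err(h)>E$.

Suppose that $h$ rejects a record of FP. Then it rejects all of $D_b$, where its error rate is $r$. It accepts at most a fraction $\delta<\Delta$ of $D_w$, so its error rate there exceeds $r$. Hence $err(h)>2r>E$.

Suppose instead that $h$ accepts all of FP. Then it accepts at least a fraction $r+\Delta-\delta>r+\gamma$ of $D_b$. The tuples $u$ with an accepted copy therefore have density more than $\gamma$. By monotonicity and the induction above, the tuples $v$ with a rejected copy have density less than $\gamma$. So $h$ accepts at least $(1-\gamma)rd$ records of FN. Since $disc(h)<\Delta$, it accepts at least as many records of DN. Hence $err(h)\ge2r(1-\gamma)>E$.

An algorithm for the stated task thus finds a suitable classifier in the Yes case, while none exists in the No case. This distinguishes the two. □

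Theorem 6 applies to every polynomial-time algorithm, and so to every efficient preprocessing for every efficient learner with monotone outputs. For equal communities, summed error $1-\theta$ is accuracy $(1+\theta)/2$, and Theorems 5 and 6 agree on this value to within $3\nu/2$. Letting $\theta$ approach 1 shows that, for small $\nu$, the bound of Theorem 1 cannot be lowered by a constant factor while the error stays $O(\nu)$.

*Example 3* Take $k=6$, $\theta=0.01$, $\delta=0$ and $E=0.98$. A discrimination-free monotone classifier with accuracy above 99% exists. Under the hypothesis, finding one with accuracy 51% is NP-hard.

## 7 Related work

We discuss work on preprocessing, on reductions to cost-sensitive learning, on the hardness of fair learning, and on combinatorial optimization.

In *preprocessing*, the problem, the four cells and the ideal trade-off come from Kamiran and Calders [10]. Jiang and Nachum [9] adjust weights over repeated training runs. Zeng, Cheng and Dobriban [22] show that resampling can make the Bayes classifier optimal under a fairness constraint. Other approaches also transform the attributes [3, 11, 20], and Lechner et al. [12] prove impossibility results for fair representations. Transformations applied at prediction time fall outside assumption A1. Some such assumption is needed, since an unrestricted transformation could do the classification itself.

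In *reductions to cost-sensitive learning*, Agarwal et al. [1] approach the best fair mixture of classifiers with polynomially many runs. Narasimhan [16] optimizes over the convex set of confusion matrices. Cotter, Gupta and Narasimhan [4] make mixtures deterministic by hashing, which in general leaves the learner's class. Theorem 4 shows that, in the worst case, efficient reductions have to leave the class even when it contains a classifier that meets the goal. The weights in Algorithm 1 have the Lagrangian form used in these works. To our knowledge, the multiplier $\Delta/\nu$, the resulting two-sided guarantee for a single output, and its optimality are new.

In *hardness of fair learning*, Woodworth et al. [21] prove intractability for linear predictors under equalized odds. For that class, minimizing the number of errors is already hard without a constraint. In our hardness results the unconstrained problem is solved exactly, in polynomial time, for all labels and weights.

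In *combinatorial optimization*, Theorem 1 is close in spirit to the bicriteria bounds of Marathe et al. [15]. Lee, Onn and Weismantel [13] prove an exponential lower bound for approximate nonlinear optimization of two criteria from a linear optimization oracle. This is the closest precedent we know for our black-box bounds, which add an exact boundary and a white-box version. The idea of turning a query lower bound into computational hardness through list decoding is due to Dobzinski and Vondrák [6], who used it for value oracles of submodular functions. Here it implements an exact optimization oracle. The walk in Theorem 5 follows the practice of patching two Lagrangian solutions [2, 19].

## 8 Discussion and conclusion

We have determined what preprocessing can guarantee for an arbitrary exact learner. If the learner's class contains a discrimination-free classifier with summed error $\nu\le1$, the best efficient guarantee on discrimination is $\nu$, and four weights attain it. For closed goals on a fixed number of cells, every guarantee that can be obtained efficiently can be obtained with cell-wise training sets, unless $\mathrm{RP}=\mathrm{NP}$.

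These are worst-case statements. They do not contradict the good experimental results of Massaging and Preferential Sampling. They show that a guarantee for such methods must rest on something beyond the learner's accuracy, such as a ranker that already approximates the fair classifier, or special structure in the learner's class. Our positive results are stated on the dataset and for exact learners, and we have not analyzed sampling or optimization error.

Two questions remain. Theorem 6 needs the Small Set Expansion Hypothesis and a number of attributes that grows with the data, and it would be useful to weaken either requirement. We also do not know the analogue of Theorem 3 for monotone classifiers with more than two communities.

## References

1. Agarwal A, Beygelzimer A, Dudík M, Langford J, Wallach H (2018) A reductions approach to fair classification. In: Proceedings of ICML
2. Berger A, Bonifaci V, Grandoni F, Schäfer G (2011) Budgeted matching and budgeted matroid intersection via the gasoline puzzle. Math Program 128:355–372
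3. Calmon FP, Wei D, Vinzamuri B, Ramamurthy KN, Varshney KR (2017) Optimized pre-processing for discrimination prevention. In: Proceedings of NIPS
4. Cotter A, Gupta M, Narasimhan H (2019) On making stochastic classifiers deterministic. In: Proceedings of NeurIPS
5. Csiszár I, Körner J (2011) Information theory: coding theorems for discrete memoryless systems, 2nd edn. Cambridge University Press
6. Dobzinski S, Vondrák J (2012) From query complexity to computational complexity. In: Proceedings of STOC
7. Guruswami V, Sudan M (1999) Improved decoding of Reed–Solomon and algebraic-geometry codes. IEEE Trans Inf Theory 45(6):1757–1767
8. Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58:13–30
9. Jiang H, Nachum O (2020) Identifying and correcting label bias in machine learning. In: Proceedings of AISTATS
10. Kamiran F, Calders T (2012) Data preprocessing techniques for classification without discrimination. Knowl Inf Syst 33:1–33
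11. Khodadadian S, Ghassami A, Kiyavash N (2021) Impact of data processing on fairness in supervised learning. arXiv:2102.01867
12. Lechner T, Ben-David S, Agarwal S, Ananthakrishnan N (2021) Impossibility results for fair representations. arXiv:2107.03483
13. Lee J, Onn S, Weismantel R (2011) Intractability of approximate multi-dimensional nonlinear optimization on independence systems. Discrete Math 311:780–783
14. Manurangsi P (2018) Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the small set expansion hypothesis. Algorithms 11(1):10
15. Marathe MV, Ravi R, Sundaram R, Ravi SS, Rosenkrantz DJ, Hunt HB (1998) Bicriteria network design problems. J Algorithms 28:142–171
16. Narasimhan H (2018) Learning with complex loss functions and constraints. In: Proceedings of AISTATS
17. Picard JC (1976) Maximal closure of a graph and applications to combinatorial problems. Manage Sci 22:1268–1272
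18. Raghavendra P, Steurer D (2010) Graph expansion and the unique games conjecture. In: Proceedings of STOC
19. Ravi R, Goemans MX (1996) The constrained minimum spanning tree problem. In: Proceedings of SWAT
20. Sohn J, Lin G, Song Q (2026) Task-tailored pre-processing: fair downstream supervised learning. arXiv:2601.11897
21. Woodworth B, Gunasekar S, Ohannessian MI, Srebro N (2017) Learning non-discriminatory predictors. In: Proceedings of COLT
22. Zeng X, Cheng G, Dobriban E (2024) Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817
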